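# Learning an asymptotically minimal spike code with a large network of integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A balanced network of integrate-and-fire neurons can save spikes by predicting its input with slow synaptic currents. Kushnir and Denève designed such networks for linear input dynamics and conjectured that a voltage-based Hebbian rule can learn the weights. We analyze this rule and two variants for the exact spiking dynamics, with any number $k\ge1$ of slow currents and a small tolerated error $\omega$.

The input comes from a bounded orbit of an unknown smooth dynamical system that satisfies a non-degeneracy condition. The network has polynomially many neurons in $1/\omega$. Their thresholds are weakly modulated by the state of that system and by the time since the last spike, through fixed connections that do not depend on the dynamics.

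Under these assumptions we compare the long-run firing rate with the minimum over all codes with the same time constants, which is of order $\omega^{-1/(k+1)}$. As $\omega\to0$, the conjectured rule fires at most $8(k+1)$ times the minimum. A version applied at spike times fires exactly twice the minimum, and its rescaled interspike intervals follow an explicit law on Chebyshev nodes. When this version is gated by one broadcast bit per spike and extended to bounded fast synapses, learning stops after finitely many updates, in a network that attains the minimum. Without the threshold modulation, the conjectured rule can fail: a two-neuron network stays at a rate of order $1/\omega$ on a smooth periodic input.

## Introduction

In the framework of Boerlin, Machens and Denève [2], voltages are projections of a representation error, and a spike is fired when this error grows too large. Kushnir and Denève [1] added slow currents that anticipate the input and postpone the next spike. For an input obeying a known linear equation, they derived weights that cancel it after each spike, together with its first derivative if two slow currents are available. Their construction adds weak internal dimensions to the network, so that the identity of the spiking neuron reveals the state of the input. They proposed the plasticity rule $\dot\Omega_{ij}=-\eta V_ih_j$, where $V_i$ is the postsynaptic voltage and $h_j$ the presynaptic current, and left its analysis open.

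The underlying question is whether synapses that only respond to voltage can find the most economical code. The difficulty is that the loop is closed. The weights determine the spikes, and the currents produced by those spikes are the only material from which a prediction can be built.

Earlier results concern other problems. Brendel et al. [3] analyze the learning of fast and feedforward connections, which capture spatial structure. Slow connections are trained with a teacher in [4–6], where the aim is to reduce the output error. Memmesheimer et al. [7] use a perceptron-type rule to learn prescribed spike times. Moser and Lunglmayr [8] prove an extremal sparsity property of a single non-leaky unit, without slow currents or learning. We know of no earlier theorem that compares the spike count of a plastic network with slow currents to the least possible count.

We make this comparison for small $\omega$, for the non-degenerate inputs of section 1, and in a large network whose internal dimensions are fixed and unseen by plasticity. With $n=k+1$, the results are as follows.

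| Scheme | Long-run spike count relative to the minimum, as $\omega\to0$ |
|---|---|
| Derivative matching, as designed in [1] | $2^{2-1/n}$, which is at least $2.82$ |
| Rule 1: the rule proposed in [1] (Theorem 2) | at most $8n$ |
| Rule 2: updates at spike times (Theorem 3) | exactly $2$ |
| Rule 3: gated updates of fast and slow synapses (Theorem 4) | $1$ |

The minimum is taken over all codes with the same time constants, including those that know the future. The input dynamics may be nonlinear or chaotic, and the initial slow decoding weights are arbitrary. No rate approximation or averaging is used.

Several tools are borrowed. The internal dimensions adapt the construction of [1]. The Lyapunov function of section 4 comes from adaptive control, as in [5, 6]. Sections 5 and 6 use the perceptron argument [10] in its projected form [11]. The lower bound is a version of the classical asymptotics of approximation with free knots [12]. The new steps are the construction of reference weights that are accurate for every spike train the network can produce, and the use of Chebyshev extremal properties to turn the perceptron inequality into exact spike counts.

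## 1 Network setup

**The input.** The network represents a variable $x(t)\in\mathbb R^J$ and receives the feedforward input $c=\dot x+\lambda x$. We assume that $x$ consists of the first $J$ coordinates of a state $z(t)\in\mathbb R^d$, which stays in a compact set $K$ and obeys

$$\dot z=f(z)+w(t).\tag{1}$$

Here $f$ is smooth and unknown to the network, and $w$ is a continuous disturbance. The main case is $z=x$. We may take $f$ to have compact support. We write $Z_t(\xi)$ for its flow, $X_t(\xi)$ for the first $J$ coordinates of the flow, and $c_\xi(t)=(\partial_t+\lambda)X_t(\xi)$.

The membrane rate $\lambda_0=\lambda$ and the synaptic rates $\lambda_1,\dots,\lambda_k$ are positive and distinct, with $k\ge1$. The part of the dynamics that these exponentials cannot reproduce is measured by

$$\ell(\xi)=\prod_{a=0}^k(\partial_t+\lambda_a)X_t(\xi)\Big|_{t=0}.$$

Except in sections 4.2 and 7, we assume that **$\ell$ does not vanish on $K$**. For $\dot x=Ax$, this holds if $0\notin K$ and no $-\lambda_a$ is an eigenvalue of $A$. We put

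$$n=k+1,\qquad \sigma=\omega^{1/n},\qquad \varepsilon=\sigma\omega .$$

**The neurons.** Fix a ball $B\supset K$. Each of the $N$ neurons has a tuning $(u_i,\xi_i,g_i)$, where $u_i\in\mathbb R^J$ is a unit vector, $\xi_i\in B$ and $g_i\in[0,2]$. We require only that every such triple be within $\omega^2$ of some tuning, so $N=O(\omega^{-2(J+d)})$ is enough.

Let $\rho_j$ be the spike train of neuron $j$. Its currents are $h_j^0=\rho_j$ and, for $a\ge1$, the solutions of $\dot h_j^a=-\lambda_ah_j^a+\rho_j$. The error $E\in\mathbb R^J$ and a clock $y\in\mathbb R$ obey

$$\dot E=-\lambda E+c-\omega\sum_ju_j\rho_j-\sum_{a=0}^k\sum_jW_j^ah_j^a,\qquad \dot y=-\lambda y+\sum_j(1-g_j)\rho_j,\tag{2}$$

starting from $E=0$, $y=1$ and $h=0$. We abbreviate the double sum as $Wh$. The estimate $\bar x=x-E$ is a leaky integral of the recurrent currents, started at $x(0)$.

The voltage of neuron $i$ is $V_i=u_i\cdot E$, and its plastic synapses are $\Omega_{ij}^a=-u_i\cdot W_j^a$. It fires when

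$$V_i+U_i=T_i,\qquad U_i=\varepsilon(\xi_i\cdot z+g_iy),\qquad T_i=\omega+\tfrac\varepsilon2(|\xi_i|^2+g_i^2).$$

In case of a tie, any one of the tied neurons fires.

The sums $V_i+U_i$ form an ordinary leaky integrate-and-fire network of dimensionality at most $J+d+1$, whatever $k$ is. Plasticity sees only $V_i$. Thus $U_i$ acts as a modulation of the threshold, or as the voltage of a separate compartment (compare [9]).

The initial slow weights $W_j^a$, $a\ge1$, are arbitrary. The plastic fast weights always satisfy

$$|W_j^0|\le(1-\sigma^{3/4})\,\omega,\tag{3}$$

and they are zero under Rules 1 and 2. The learning rate satisfies $0<\eta\le\omega^2$. The one-time cost of learning will be expressed through

$$\Gamma=\frac{N+\|W(0)\|^2}{\eta\,\omega^2},$$

where the norm is Euclidean. For $\eta=\omega^2$, $W(0)=0$ and $N$ as above, $\Gamma$ is polynomial in $1/\omega$.

Throughout, $C$ and $\gamma$ denote positive constants that may change from line to line. They depend on $f$, $K$, $B$, the dimensions and the rates, but not on $\omega$, $w$, $\eta$, $N$, $W(0)$ or time. The same applies to $O(\cdot)$ and $\asymp$. All statements assume that $\omega$ is below such a constant.

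**What a spike reveals.** For $E\ne0$, completing squares gives

$$V_i+U_i-T_i=|E|-\omega+\tfrac\varepsilon2(|z|^2+y^2)-\tfrac12\pi_i,$$

$$\pi_i=|E|\,\Big|u_i-\frac{E}{|E|}\Big|^2+\varepsilon|z-\xi_i|^2+\varepsilon(y-g_i)^2 .$$

While $y\in[0,2]$, density gives $\min_i\pi_i\le(|E|+\varepsilon)\omega^4$. So no neuron fires while $|E|<\omega-C\varepsilon$, and one fires before $|E|$ reaches $\omega+\varepsilon$. The firing neuron $j$ minimizes $\pi_j$, whence $\pi_j\le2\omega^5\le\varepsilon^3$. Just before its spike, therefore,

$$|E-\omega u_j|\le C\varepsilon,\qquad|z-\xi_j|\le\varepsilon,\qquad|y-g_j|\le\varepsilon .\tag{4}$$

Just after it, $|y-1|\le\varepsilon$ and $E=-W_j^0+O(\varepsilon)$. By (3), all neurons are then strictly below threshold. By induction, $y$ stays in $[0,2]$, interspike intervals are positive, and $|E|\le(1+\sigma)\omega$ whatever the slow weights are. The bounds below also show that spike times cannot accumulate.

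## 2 The minimal number of spikes

In this section we derive the benchmark. By a *code* we mean any function $\bar x$ with $|x-\bar x|\le(1+\sigma)\omega$ that is a combination of $\mathrm e^{-\lambda_0t},\dots,\mathrm e^{-\lambda_kt}$ between consecutive spikes. Its coefficients and spike times may be chosen with full knowledge of the input. Our network produces a code whenever its weights change only at spikes.

Define

$$v(\xi)=\frac{\ell(\xi)}{|\ell(\xi)|},\qquad\tau_*(\xi)=2\Big(\frac{n!\,\omega}{2|\ell(\xi)|}\Big)^{1/n},\qquad S_*(t)=\int_0^t\frac{dt'}{2\tau_*(z(t'))}.$$

Then $\tau_*\asymp\sigma$, $S_*(t)\asymp t/\sigma$, and

$$\tau^n\ell/n!=2^{n-1}\omega\,(\tau/\tau_*)^n\,v .\tag{5}$$

We write $S(t)$ for the number of spikes up to time $t$. For a polynomial $P$, we write $[P]$ for its coefficient of degree $n$. The facts about polynomials that we need are collected in Lemma 4 of the Appendix.

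**Lemma 1.** *There is a constant $\bar\tau\in(0,1]$ with the following property. Suppose that on $I=[t_0,t_0+\tau]$, with $\tau\le\bar\tau$, we have $|E|\le2\omega$ and*

$$\dot E+\lambda E=c-\sum_{a=1}^kB^a\mathrm e^{-\lambda_at}+b(t)$$

*for some vectors $B^a$. Put $\Delta=\int_I(|w|+|b|)$. Then there is a polynomial $P$ of degree at most $n$, with $[P]=\tau^n\ell(z(t_0))/n!$, such that*

$$|E(t_0+\tau\theta)-P(\theta)|\le C(\Delta+\tau\omega+\tau^{n+1}),\qquad0\le\theta\le1 .$$

*If $b=0$ and $|w|\le\omega$, the derivatives in $\theta$ differ by at most $C(\tau\omega+\tau^{n+1})$.*

*Proof.* Let $\xi=z(t_0)$. On any interval of length at most one, Gronwall's inequality gives

$$|c(t)-c_\xi(t-t_0)|\le|w(t)|+C\int_I|w| .\tag{6}$$

Let $E_0$ solve the same equation from the same initial value, with $b=0$ and with $c_\xi(t-t_0)$ in place of $c$. Then $|E-E_0|\le C\Delta$. If $b=0$ and $|w|\le\omega$, also $|\dot E-\dot E_0|\le C\omega$.

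The function $G(\theta)=E_0(t_0+\tau\theta)$ satisfies $\prod_{a=0}^k(\partial_\theta+\tau\lambda_a)G=\tau^n\ell(Z_{\tau\theta}(\xi))$. For $j<n$ we use the interpolation inequality $\|G^{(j)}\|_\infty\le C(\|G\|_\infty+\|G^{(n)}\|_\infty)$ on $[0,1]$. It gives

$$\|G^{(n)}-\tau^n\ell(\xi)\|_\infty\le C\tau\big(\tau^n+\omega+\Delta+\|G^{(n)}\|_\infty\big).$$

For small $\bar\tau$, the last term can be absorbed on the left. Taylor's formula completes the proof. ∎

**Theorem 1.** *Let $|w|\le\omega$. In any code, an interspike interval starting at the state $\xi$ has length at most $(2+C\sigma)\tau_*(\xi)$, and*

$$S(t)+1\ge(1-C\sigma)S_*(t).$$

*Proof.* Fix $\Lambda>0$ and consider a spike-free interval $I$ of length $\tau\le\Lambda\sigma$. The polynomial of Lemma 1 is bounded by $(1+C_\Lambda\sigma)\omega$. By Lemma 4(a),

$$\tau^n|\ell|/n!\le2^{2n-1}(1+C_\Lambda\sigma)\,\omega$$

at the start of $I$. Since $\ell$ varies by at most $C_\Lambda\sigma$ on $I$ and $\tau^n\le\Lambda^n\omega$, the same bound holds throughout $I$. Hence

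$$\tau\le(2+C_\Lambda\sigma)\,\tau_*(z(t)),\qquad t\in I.\tag{7}$$

Choose $\Lambda$ with $\Lambda\sigma>3\max_K\tau_*$. Then no spike-free interval has length $\Lambda\sigma$, and by (7) each contributes at most $1+C\sigma$ to $S_*$. ∎

For comparison, let $w=0$ and let every spike set the error and its first $k$ derivatives to zero, as in the design of [1]. The error then grows as $\ell t^n/n!$ to leading order and reaches $\omega$ after the time $2^{1/n-1}\tau_*$. This gives the first line of the table.

## 3 Reference weights. Prediction from the identity of the spiking neuron

In this section we construct weights $W^*$ against which the learned weights will be compared. They appear only in the proofs. They must work for the spikes that the learning network actually fires, however irregular these are.

Let $t_0=0$, and let $t_1<t_2<\dots$ be the spike times of the population. Put

$$I_s=[t_s,t_{s+1}),\qquad\tau_s=|I_s|,\qquad z_s=z(t_s),\qquad r_s=\tau_s/\tau_*(z_s).$$

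With $\mu=\min_{a\ge1}\lambda_a$, the total slow current of each type is at most

$$H(t)=\sum_{s\ge1,\ t_s\le t}\mathrm e^{-\mu(t-t_s)}.$$

We have no a priori bound on $H$, but the integrals $\Phi_s=\int_{I_s}H$ always satisfy

$$\sum_{s<m}\Phi_s\le m/\mu .\tag{8}$$

A *profile* is a real polynomial $q$ of degree $n$ with $[q]=2^{n-1}$. It prescribes the error $\omega\,v\,q(t/\tau_*)$ at time $t$ after a spike. From here on, constants may also depend on a bound for the coefficients of $q$. We extend $v$ and $\sigma/\tau_*$, which do not depend on $\omega$, from $K$ to bounded Lipschitz functions on $\mathbb R^d$, keeping $|v|\le1$.

**Lemma 2.** *For each profile $q$ there are functions $A^a(\xi)$ and weights $W_j^{*a}$, $1\le a\le k$, with $|W_j^{*a}|\le C$ and the following properties.*

*(a) For $\xi\in K$, the residual $d_\xi(t)=c_\xi(t)-\sum_aA^a(\xi)\mathrm e^{-\lambda_at}$ is bounded by $C$ for $t\ge0$. For $0\le t\le1$,*

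$$\Big|d_\xi(t)-\frac{\omega\,v(\xi)}{\tau_*(\xi)}\,q'\Big(\frac t{\tau_*(\xi)}\Big)\Big|\le C(\sigma+t)\,t^k .$$

*(b) Put $\kappa_p=\varepsilon+\int_{I_p}|w|+\mathbf 1_{\{\tau_p>1\}}$. For any spike train of the network and any $t\in I_s$,*

$$\Big|\sum_jW_j^{*a}h_j^a(t)-A^a(z_s)\mathrm e^{-\lambda_a(t-t_s)}\Big|\le C\mathrm e^{-\mu t}+C\sum_{p<s}\kappa_p\,\mathrm e^{-\mu(t-t_{p+1})}.$$

*Proof.* Choose the $A^a(\xi)$ so that the two terms in (a) have the same derivatives of orders $0,\dots,k-1$ at $t=0$. This is a fixed invertible Vandermonde system. The prescribed derivative of order $j$ is $O(\sigma^{n-j-1})=O(\sigma)$. So the $A^a$ are bounded and Lipschitz on bounded sets, uniformly in $\omega$.

Since $\prod_{a\ge1}(\partial_t+\lambda_a)d_\xi(0)=\ell(\xi)$, we obtain $d_\xi^{(k)}(0)=\ell(\xi)+O(\sigma)$. By (5), the derivative of order $k$ of the second term is exactly $\ell(\xi)$. Taylor's formula gives (a).

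Let $\hat\tau_j$ be $-\lambda^{-1}\log g_j$, truncated to $[0,1]$. Set

$$W_j^{*a}=A^a(\xi_j)-\mathrm e^{-\lambda_a\hat\tau_j}A^a\big(Z_{-\hat\tau_j}(\xi_j)\big).$$

Suppose that neuron $j$ ends $I_p$ and that $\tau_p\le1$. Just before the spike, $y=(1+O(\varepsilon))\mathrm e^{-\lambda\tau_p}$, so (4) gives $\hat\tau_j=\tau_p+O(\varepsilon)$. Gronwall's inequality then gives $Z_{-\hat\tau_j}(\xi_j)=z_p+O(\kappa_p)$. Hence

$$W_j^{*a}=A^a(z_{p+1})-\mathrm e^{-\lambda_a\tau_p}A^a(z_p)+O(\kappa_p).$$

This also holds if $\tau_p>1$, because all terms are bounded and $\kappa_p\ge1$. Multiply by $\mathrm e^{-\lambda_a(t-t_{p+1})}$ and sum over $p<s$. The main terms telescope to $A^a(z_s)\mathrm e^{-\lambda_a(t-t_s)}-A^a(z_0)\mathrm e^{-\lambda_at}$, which proves (b). ∎

## 4 Continuous plasticity of the slow connections

In this section we study the rule proposed in [1].

**Rule 1.** For $a\ge1$, let $\dot\Omega_{ij}^a=-\eta V_ih_j^a$. Equivalently, $\dot W_j^a=\eta Eh_j^a$.

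### 4.1 The network with internal dimensions

**Theorem 2.** *Consider the network and input of section 1, with a disturbance $w$ of any size. Under Rule 1, for all $t\ge0$,*

$$S(t)\le(8n+C\sigma)\,S_*(t)+\frac C\omega\int_0^t|w|+C\Gamma .$$

The predictable part of the input is thus represented at the rate $\omega^{-1/n}$. Only the deviation from the model is charged at the rate $1/\omega$.

*Proof.* Let $\mathcal T_j$ denote the Chebyshev polynomials. We take the profile with $q(0)=0$ and $q'(r)=2n\,\mathcal T_{n-1}(r-1)$, so that $|q'|\le2n$ on $[0,2]$. Let $W^*$ be its reference weights, with $W^{*0}=0$.

*Energy balance.* Between spikes, the function $\mathcal L=\frac12|E|^2+\frac1{2\eta}\|W-W^*\|^2$ satisfies

$$\dot{\mathcal L}=-\lambda|E|^2+E\cdot(c-W^*h).$$

By (4), each spike lowers $\mathcal L$ by at least $(1-C\sigma)\omega^2/2$. Therefore

$$(1-C\sigma)\,m\le C\Gamma+\frac2\omega\int_0^{t_m}|c-W^*h| .\tag{9}$$

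*Long intervals.* Call $I_s$ long if $r_s>2$, and put $\delta_s=\int_{I_s}|w|+\varepsilon\Phi_s$. We claim that every long interval satisfies

$$\min(\tau_s^n,\tau_s)\le C\delta_s .\tag{10}$$

On a subinterval $I\subset I_s$, apply Lemma 1 with the weights frozen at the start of $I$, and treat their drift as $b$. Then $|b(t)|\le C\eta\omega H(t)\int_IH$. Since $\eta\omega\le\varepsilon^2$,

$$\Delta\le\int_I|w|+C\Big(\varepsilon\int_IH\Big)^2 .$$

If $\tau_s\le\bar\tau$, take $I=I_s$. The error starts at $O(\varepsilon)$, so Lemma 4(b) applied to $P-P(0)$, together with (5), gives

$$\omega r_s^n\le R_n^n\big(\omega+C(\varepsilon+\Delta+\tau_s\omega+\tau_s^{n+1})\big),\qquad R_n=1+\cos\frac\pi{2n}<2 .$$

Here $r_s>2$ and $\tau_s^n\asymp\omega r_s^n$. The terms on the right that do not involve $\Delta$ therefore sum to at most $\big((R_n/2)^n+C\sigma+C\bar\tau\big)\omega r_s^n$. After decreasing $\bar\tau$, we conclude that $|I|^n\le C\Delta$.

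If $\tau_s>\bar\tau$, take $\lfloor\tau_s/\bar\tau\rfloor$ disjoint subintervals of length $\bar\tau$. On each, Lemma 4(a) gives $\bar\tau^n\le C(\omega+\Delta+\bar\tau^{n+1})$. So again $|I|^n\le C\Delta$.

In both cases $|I|^n\le1$, so the square can be dropped and $|I|^n\le C\int_I(|w|+\varepsilon H)$. Summing over the subintervals proves (10).

*The reference residual.* If $I_s$ is not long, Lemma 2(a) and the Lipschitz property of $\sigma/\tau_*$ give

$$\int_0^{\tau_s}|d_{z_s}|\le(2n+C\sigma)\,\omega r_s,\qquad r_s\le(1+C\sigma)\int_{I_s}\frac{dt}{\tau_*(z(t))}+C\int_{I_s}|w| .$$

If $I_s$ is long, we use $|d_{z_s}(t)|\le C\min(1,(\sigma+t)^k)$. By (10), its integral is at most $C\delta_s$.

For every $s$, we also have $\int_{I_s}|c(t)-c_{z_s}(t-t_s)|\,dt\le C\delta_s$. This follows from (6) if $\tau_s\le1$ and from (10) otherwise. Finally, (10) gives $\kappa_s\le\varepsilon+C\delta_s$.

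Adding these bounds to the integral of Lemma 2(b), and using (8), we find

$$\int_0^{t_m}|c-W^*h|\le(4n+C\sigma)\,\omega S_*(t_m)+C\int_0^{t_m}|w|+C\varepsilon m+C .$$

When this is substituted in (9), the term $C\varepsilon m$ becomes $C\sigma m$ and is absorbed on the left. This proves the bound at every spike time. It follows that spikes do not accumulate and that the bound holds for all $t$. ∎

### 4.2 Failure without internal dimensions

The rule changes each column of the connectivity along the vector of voltages. If the voltages, the input and these columns start in a common subspace, they remain in it, so the rule cannot create internal dimensions. Without them, it may bring no improvement in the order of the rate.

**Proposition 1.** *Given $\lambda_1,\dots,\lambda_k$, there is $\delta\in(0,\frac12)$ such that the following holds for every sufficiently large $\lambda$. Let $c\ge0$ be a smooth scalar input of period one, supported in $(0,\delta)$ modulo one, with $\int_0^1c=1$. Take two neurons with $u_\pm=\pm1$, $U_\pm=0$ and $T_\pm=\omega$. Run Rule 1 from $W=0$ with $\eta\le\omega^3$. Then, for small $\omega$, every period contains at least $1/(2\omega)$ spikes.*

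*Proof.* In this proof, constants depend only on $\lambda_1,\dots,\lambda_k$, and $\lambda\ge1$.

As long as $|Wh|<\lambda\omega$, the negative neuron never fires, and the positive one fires only during the pulses. Integrating (2) over a period, or any part of it, shows that $\omega$ times the spike count is within $(2\lambda+2)\omega$ of $\int c$. Each pulse thus produces between $1/(2\omega)$ and $2/\omega$ spikes. Hence $h_+^a\le C/\omega$ always, and $h_+^a\ge1/(C\omega)$ at the end of each pulse.

In particular, $|Wh|\le C_0\|W\|/\omega$. It therefore suffices to keep $\|W\|\le\beta\lambda\omega^2$, where $\beta=1/(2C_0)$.

Within a period, $W$ moves by at most $C\eta$, and

$$\frac d{dt}\frac{\|W\|^2}{2\eta}=E\,Wh .$$

The pulse contributes at most $\delta\lambda\omega^2$ to the integral of the right side. During the silence $Wh=-\dot E-\lambda E$, so the silence contributes at most $\omega^2/2-\lambda\int_\delta^1E^2$.

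Choose smooth functions $\psi_a$, supported in $(\frac12,1)$, that are dual to the exponentials $\mathrm e^{-\lambda_at}$. The identity $\int\psi_aWh=\int E(\dot\psi_a-\lambda\psi_a)$ gives

$$\|W\|/\omega\le C\lambda\Big(\int_\delta^1E^2\Big)^{1/2}+C\eta/\omega .$$

If $\|W\|\ge\beta\lambda\omega^2/2$ at the start of a period, it follows that $\int_\delta^1E^2\ge\gamma\omega^2$. For $\delta\le\gamma/2$ and $\lambda>1/\gamma$, the norm of $W$ then decreases over that period. Thus $\|W\|\le\beta\lambda\omega^2/2+C\eta<\beta\lambda\omega^2$ at all times. ∎

## 5 Plasticity at spike times. Exactly twice the minimum

In this section the voltage is sampled at population spikes. Each synapse keeps an eligibility trace, equal to the potential that a unit weight has built up since the previous population spike:

$$\varphi_j^a=\int_{[t_s,t_{s+1})}\mathrm e^{-\lambda(t_{s+1}-t)}h_j^a(t)\,dt .$$

**Rule 2.** At $t_{s+1}$, just before the spike is delivered, set

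$$\Omega_{ij}^a\leftarrow\Omega_{ij}^a-\eta V_i\varphi_j^a,\qquad\text{that is,}\qquad W_j^a\leftarrow W_j^a+\eta E\varphi_j^a,\tag{11}$$

for $a\ge1$. Skip the update if the sum $|\varphi|_1$ of the traces at the plastic synapses exceeds $1/\sigma$. This sum is the same at every postsynaptic neuron.

The outcome is described by the following nodes and probabilities, for $1\le i\le n$:

$$R_i=\cos\frac\pi{2n}-\cos\frac{i\pi}n,\qquad\nu_i=\frac{1-\cos(i\pi/n)}{nR_i}\quad(i<n),\qquad\nu_n=\frac1{nR_n}.\tag{12}$$

**Theorem 3.** *Consider the network and input of section 1, with $|w|\le\omega$. Under Rule 2, for every Lipschitz function $\psi$ and every $m\ge1$,*

$$\Big|\frac1m\sum_{s<m}\psi(r_s)-\sum_{i=1}^n\nu_i\psi(R_i)\Big|\le C_\psi\Big(\sigma+\frac\Gamma m\Big)^{1/2}.$$

*Moreover, every limit point of $S(t)/S_*(t)$ as $t\to\infty$ is within $C\sqrt\sigma$ of $2$.*

With one slow current, for example, about 71% of the intervals have length $0.71\,\tau_*$, and the rest have length $1.71\,\tau_*$.

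The proof rests on an inequality that we state in a form also covering the next section. Suppose that (11), with its skipping condition, is applied only at the ends of the intervals indexed by a set $\mathcal M$. The fast weights are either held at zero, or updated by (11) and then projected onto the ball (3). Let $\mathcal M_m=\{s\in\mathcal M:s<m\}$. Put $\alpha_s=u_j\cdot v(z_s)$, where $j$ is the neuron that ends $I_s$.

**Lemma 3.** *Let $|w|\le\omega$. Let $q$ be a profile, with $q(0)=0$ if the fast weights are held at zero and $|q(0)|\le1-\sigma^{3/4}$ otherwise. Then*

$$\sum_{s\in\mathcal M_m}\big(1-\alpha_sq(r_s)\big)\le C\Gamma+C\sigma\sum_{s\in\mathcal M_m}(1+\Phi_s).$$

*Proof.* Complete the reference weights by $W_j^{*0}=-\omega q(0)v(\xi_j)$, which satisfies (3). Theorem 1 gives $\tau_s\le C\sigma$, so $\kappa_s\le C\varepsilon$. By Lemma 2 and (6), on $I_s$,

$$c-\sum_{a\ge1}W^{*a}h^a=\frac d{dt}\,\omega\,v(z_s)\,q\Big(\frac{t-t_s}{\tau_*(z_s)}\Big)+O(\omega+\varepsilon H+\mathrm e^{-\mu t}).\tag{13}$$

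The interval $I_0$ produces no update and contributes $O(1)$ to the sum, so let $s\ge1$. Write $W_s$ for the weights in force on $I_s$, and $E$ for the error at its end. By (2) and (4),

$$E+W_s\varphi=\int_{I_s}\mathrm e^{-\lambda(t_{s+1}-t)}c\,dt+O(\varepsilon).$$

Now subtract $W^*\varphi$. The exponential factor is $1+O(\sigma)$, so the fast part contributes $\omega v(z_s)q(0)+O(\varepsilon)$. The slow part is obtained by integrating (13). Hence

$$E+(W_s-W^*)\varphi=\omega\,v(z_s)\,q(r_s)+O\Big(\varepsilon(1+\Phi_s)+\int_{I_s}\mathrm e^{-\mu t}dt\Big).\tag{14}$$

Suppose that the update is performed. Projection does not increase the distance to $W^*$, so

$$\frac{\|W_{s+1}-W^*\|^2-\|W_s-W^*\|^2}{2\eta}\le E\cdot(W_s-W^*)\varphi+\frac\eta2|E|^2|\varphi|_1^2 .$$

By (4) and (14), the first term on the right is $-\omega^2(1-\alpha_sq(r_s))$, up to $O(\omega)$ times the remainder in (14). The second is at most $C\omega^2\sigma(1+\Phi_s)$, because $\eta\le\sigma^2$, $|\varphi|_1\le1/\sigma$ and $|\varphi|_1\le1+k\Phi_s$.

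If the update is skipped, then

$$|1-\alpha_sq(r_s)|\le C\le C\sigma|\varphi|_1\le C\sigma(1+\Phi_s).$$

Summing over $\mathcal M_m$ and using $\|W^*\|^2\le CN$ proves the lemma. ∎

*Proof of Theorem 3.* Let $\langle\cdot\rangle$ denote the average over $s<m$, and put $\zeta=\sigma+\Gamma/m$. Since the $r_s$ are bounded, we may assume $\zeta\le1$. By Lemma 3 and (8), every profile with $q(0)=0$ satisfies

$$\langle1-\alpha q(r)\rangle\le C\zeta .\tag{15}$$

The error is $O(\varepsilon)$ after each spike. Lemmas 1 and 4(b), with (5), therefore give $r_s\le R_n+C\sigma$.

Consider the profile $Q(r)=\mathcal T_n(r-\cos\frac\pi{2n})$. It vanishes at zero and is bounded by one on $[0,R_n]$. In that interval it has modulus one only at the nodes, where $Q(R_i)=(-1)^{n-i}$. Hence the numbers $a_s=1-\alpha_sQ(r_s)$ are at least $-C\sigma$, and (15) gives $\langle|a|\rangle\le C\zeta$.

Put $\bar\psi=\sum_i\nu_i\psi(R_i)$. Let $p$ be the polynomial of degree at most $n$ with

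$$p(0)=0,\qquad p(R_i)=(-1)^{n-i}\big(\psi(R_i)-\bar\psi\big).$$

Lemma 4(b) gives $[p]=0$, so $Q+p$ and $Q-p$ are both profiles. Applying (15) to each yields $|\langle\alpha p(r)\rangle|\le C_\psi\zeta$.

On $[0,R_n]$, the quantity $1-|Q(r)|$ is at least a constant times the squared distance from $r$ to the nodes. So for each $s$ there is an $i$ with

$$|r_s-R_i|+|\alpha_s-(-1)^{n-i}|\le C(|a_s|+\sigma)^{1/2}.$$

Consequently,

$$|\psi(r_s)-\bar\psi-\alpha_sp(r_s)|\le C_\psi(|a_s|+\sigma)^{1/2}.$$

Averaging and applying Jensen's inequality proves the first assertion.

For $\psi(r)=r$, Lemma 4(b) gives $\bar\psi=1$. In particular $t_m\to\infty$. The second assertion then follows from

$$S_*(t_m)=\tfrac12\big(1+O(\sigma)\big)\sum_{s<m}r_s,\tag{16}$$

which holds because $\tau_*$ changes by a factor $1+O(\sigma)$ within an interval. ∎

## 6 Gated plasticity of fast and slow connections. Reaching the minimum

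Rule 2 treats every spike as a mistake, including those that could not have been postponed. The network does not know $\tau_*$, so it cannot recognize such spikes by their timing alone.

It can recognize them by the slope of the voltage. Among bounded polynomials, the Chebyshev polynomial maximizes both the leading coefficient, which by (5) measures the length of the interval, and the slope at the endpoint. A sufficiently steep threshold crossing therefore certifies that the interval was nearly as long as possible.

**Rule 3.** The neuron $j$ that ends $I_s$ *opens the gate* if, just before its spike,

$$\tau_s\dot V_j<(2n^2-\sqrt\sigma)\,\omega .$$

It broadcasts this one bit. If the gate is open, apply (11) for $0\le a\le k$, with the same skipping condition. Then, if the plastic fast synapses leaving a neuron violate (3), scale them down by a common factor until equality holds. If the gate is closed, nothing changes.

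**Theorem 4.** *Consider the network and input of section 1, with $|w|\le\omega$. Under Rule 3, the gate opens at most $C\Gamma/\sqrt\sigma$ times in total, so the weights are eventually constant. Every interval that ends with a closed gate satisfies $|r_s-2|\le C\sqrt\sigma$. For all $t\ge0$,*

$$S(t)\le(1+C\sqrt\sigma)\,S_*(t)+C\Gamma/\sqrt\sigma .$$

By Theorem 1, the long-run spike count of the learned network is within a factor $1+O(\omega^{1/(2n)})$ of the minimum over all codes.

*Proof.* Fix $s$. Write $v=v(z_s)$, and let $u$ be the direction of the neuron that ends $I_s$. Theorem 1 gives $r_s\le2+C\sigma$. Divide the polynomial of Lemma 1 by a suitable $(1+C\sigma)\omega$, so that $|P|\le1$ on $[0,1]$. Then

$$[P]=2^{n-1}r_s^n\,v+O(\sigma),\qquad P(1)=u+O(\sigma),\qquad u\cdot P'(1)=\tau_s\dot V_j/\omega+O(\sigma).$$

Let $D$ be the defect of $P$, defined in Lemma 4(a).

*Closed gate.* Here $2n^2-u\cdot P'(1)\le C\sqrt\sigma$, so $D(u)\le C\sqrt\sigma$. It follows that $u\cdot[P]\ge2^{2n-1}-C\sqrt\sigma$, and so $r_s\ge2-C\sqrt\sigma$.

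*Open gate.* Here $D(u)\ge\gamma\sqrt\sigma$. Lemma 4(a) gives $D(u)\le C(D(v)+\sigma^2)$, so $D(v)\ge\gamma\sqrt\sigma$ as well. It follows that $v\cdot[P]\le2^{2n-1}-\gamma\sqrt\sigma$. Therefore

$$r_s\le2\beta,\qquad\beta=1-\gamma_1\sqrt\sigma,$$

with a constant $\gamma_1>0$ that does not depend on $s$.

*Counting the open gates.* Let $\mathcal M$ index the intervals that end with an open gate. Take the profile

$$q(r)=\beta^n\,\mathcal T_n(r/\beta-1).$$

Its coefficients are bounded, and $|q|\le\beta$ on $[0,2\beta]$. In particular $|q(0)|\le1-\sigma^{3/4}$. Lemma 3 gives

$$\gamma_1\sqrt\sigma\,|\mathcal M_m|\le C\Gamma+C\sigma\sum_{s\in\mathcal M_m}(1+\Phi_s).$$

To bound the last sum, split $H$ according to the gate at each spike. Spikes with a closed gate are at least $\gamma\sigma$ apart. They contribute at most $C/\sigma$ to $H$, and hence at most $C$ to each $\Phi_s$. Spikes with an open gate contribute at most $|\mathcal M_m|/\mu$ to $\sum_{s<m}\Phi_s$.

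The sum is thus at most $C|\mathcal M_m|$. Absorbing it on the left gives $|\mathcal M_m|\le C\Gamma/\sqrt\sigma$ for every $m$.

All other intervals have $r_s\ge2-C\sqrt\sigma$. So $t_m\to\infty$, and the bound on $S(t)$ follows from (16). ∎

## 7 Generalization of the framework

One extra dimension driven by a constant current removes the assumption that $\ell$ does not vanish. The benchmark $S_*$ is still defined, with $1/\tau_*=0$ at the zeros of $\ell$.

**Corollary 1.** *Let the input obey (1) in a compact set, with $|w|\le\omega$ and no condition on $\ell$. Fix $\delta>0$. Append a sufficiently small constant coordinate $b>0$ to $x$, and build the network for the extended input. For small $\omega$, Rule 3 stops after finitely many updates and gives*

$$\limsup_{t\to\infty}\frac{S(t)-S_*(t)}t\le\delta\,\omega^{-1/n},$$

*where $S_*$ refers to the original input. Every code for the original input satisfies*

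$$\liminf_{t\to\infty}\frac{S(t)-S_*(t)}t\ge-\delta\,\omega^{-1/n}.$$

*Proof.* For the extended input, $\ell$ is replaced by $(\ell,\,b\lambda_0\cdots\lambda_k)$, which never vanishes. This increases $S_*(t)$ by at most $Cb^{1/n}t/\sigma$. Choose $b$ small and apply Theorem 4.

For the lower bound, note that the proof of (7) did not use $\ell\ne0$. An interspike interval of length at most $\Lambda\sigma$ contributes at most $1+C_\Lambda\sigma$ to $S_*$. On a longer one, (7) bounds the integrand of $S_*$ by $(1+C_\Lambda\sigma)/(\Lambda\sigma)$. Hence

$$S_*(t)\le(1+C_\Lambda\sigma)\Big(S(t)+1+\frac t{\Lambda\sigma}\Big).$$

Take $\Lambda=2/\delta$ and use $S_*(t)\le Ct/\sigma$. ∎

The same extension applies to the pulses of Proposition 1, with $z=(x,\cos2\pi t,\sin2\pi t)$. In the large network, whose thresholds see the phase of the cycle, Theorem 2 then gives a long-run rate $O(\omega^{-1/n})$. Under the same rule, the two-neuron network stays at a rate of order $1/\omega$.

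## 8 Discussion

We have shown that voltage-based plasticity can find a spike code that is optimal at high precision, provided that the network has suitable fixed internal dimensions. The rule proposed in [1] already achieves the optimal exponent for any number of slow currents. Sampling the voltage at spikes, with a reset eligibility trace, brings the cost to twice the minimum, which is less than the cost of derivative matching. The gate and the plastic fast synapses remove the remaining factor.

The optimal code does not keep the voltages near rest. A small defect $D(u)$ in the proof of Theorem 4 means that the error sweeps $n$ times across nearly the whole subthreshold range in each interval. Using this range is what makes the intervals longer than those obtained by cancelling derivatives.

The results have several limits:

- The internal dimensions are not learned, they need access to the state of the input, and plasticity must not see them.
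- The bounds on the number of neurons and on the cost of learning are polynomial but large.
- We let $\omega\to0$ at fixed rates, so intervals are short compared with the membrane time constant. The derivations in [1] assume the opposite.
- Fast synapses are instantaneous, neurons are noiseless, and Dale's law is not imposed.
- While the weights are changing, a decoder must track them. Under Rule 3 a fixed linear decoder eventually suffices.

We have not proved that the weights converge under Rules 1 and 2, and we do not know whether the factor $8n$ can be replaced by a constant independent of $n$.

## 9 Appendix

In this section we prove the polynomial facts used above. They are forms of the extremal theorems of Chebyshev and Markov [13]. Constants here depend only on $n$.

**Lemma 4.** *Let $P$ be an $\mathbb R^J$-valued polynomial of degree at most $n$, with $|P|\le1$ on $[0,1]$.*

*(a) Put $\theta_i=\frac12(1-\cos\frac{i\pi}n)$ and $P_i=(-1)^{n-i}P(\theta_i)$. For a unit vector $u$, define the defect*

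$$D(u)=\sum_{i=0}^n(1-u\cdot P_i)\ge0 .$$

*Then*

$$2^{2n-1}-u\cdot[P]\ \asymp\ D(u)\ \asymp\ 2n^2-u\cdot P'(1).$$

*In particular $|[P]|\le2^{2n-1}$. For any unit vector $v$, we also have $D(u)\le C\big(D(v)+|P(1)-u|^2\big)$.*

*(b) The numbers (12) satisfy $\sum_i\nu_i=\sum_i\nu_iR_i=1$. Every polynomial $p$ of degree at most $n$ with $p(0)=0$ satisfies*

$$[p]=2^{n-1}\sum_{i=1}^n(-1)^{n-i}\nu_i\,p(R_i).$$

*In particular, $|[P]|\le2^{n-1}R_n^n$ if $P(0)=0$.*

*Proof.* (a) Let $L_i$ be the Lagrange polynomials of the nodes $\theta_i$. Both $[L_i]$ and $L_i'(1)$ are nonzero and have the sign $(-1)^{n-i}$. So $[P]$ and $P'(1)$ are combinations of the $P_i$ with strictly positive coefficients. Testing on $\mathcal T_n(2\theta-1)$ shows that these coefficients sum to $2^{2n-1}$ and $2n^2$ respectively. This proves the two comparisons.

For the last assertion, write

$$1-u\cdot P_i=\tfrac12|u-P_i|^2+\tfrac12(1-|P_i|^2)\le|u-v|^2+2(1-v\cdot P_i).$$

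Since $P_n=P(1)$ and $|P_n-v|^2\le2D(v)$, we have $|u-v|^2\le2|u-P(1)|^2+4D(v)$. Summing over $i$ gives the claim.

(b) Put $y_i=-\cos\frac{i\pi}n$. Every polynomial $g$ of degree at most $n$ satisfies

$$[g]=\frac{2^{n-1}}n\sum_{i=0}^n{}''\,(-1)^{n-i}g(y_i),$$

where the double prime halves the first and last terms. On the basis $\mathcal T_0,\dots,\mathcal T_n$, this is the discrete orthogonality of cosines.

Apply it to $g(y)=(1+y)\,p(r)/r$, where $r=y+\cos\frac\pi{2n}$. This is a polynomial with $[g]=[p]$ and $g(y_0)=0$, so the stated formula follows.

Taking $p(r)=\mathcal T_n(r-\cos\frac\pi{2n})$ gives $\sum_i\nu_i=1$. The symmetry of the $y_i$ gives $\sum_i\nu_iR_i=\frac1n\sum''(1+y_i)=1$. Taking $p(r)=P(r/R_n)$ gives the last bound. ∎
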